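# Sharp filter rates at regular laminates in multi-material topology optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control of a diffusion coefficient with a tracking term and the convex multi-bang penalty, where existence is enforced by a filter of radius $\rho$. We assume that the optimality system of the homogenized problem has a smooth, nondegenerate solution with a laminated region, and that the residual is small. The error in the optimal value and the amount of intermediate material then have exact order $\rho^{2/3}$ if the optimal layer planes are integrable in the sense of Frobenius, and exact order $\rho^{1/2}$ otherwise. The first case always occurs in two dimensions. In three dimensions, the second is generic among such solutions. Examples with smooth, compactly supported data exist for every bounded Lipschitz domain, every list of at least two positive material parameters and every positive penalty parameter.

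## 1 Introduction

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded Lipschitz domain. It is to be filled with materials whose conductivities form the set $\mathcal M=\{u_1,\dots,u_d\}$, where $d\ge2$ and $0<u_1<\dots<u_d$. Let $U$ be the set of measurable functions from $\Omega$ to $[u_1,u_d]$. For $a\in U$, let $y=S(a)\in H_0^1(\Omega)$ solve $-\nabla\cdot(a\nabla y)=f$. The approach of Clason and Kunisch [6] leads to the functional
$$J(u)=\frac12\|S(u)-z\|^2+\alpha\int_\Omega g(u)\,dx .$$
Here $\|\cdot\|$ is the $L^2$ norm, $\alpha>0$, and $g$ is the piecewise affine interpolant of $v\mapsto v^2/2$ with nodes $\mathcal M$. Its kinks promote *multi-bang* controls, that is, controls with values in $\mathcal M$.

Such problems need not have minimizers [12], and in [6] the coefficient is therefore averaged over balls of radius $\rho$. More generally, we fix a probability density $k\in BV(\mathbb R^N)$ supported in the closed unit ball, put $k_\rho=\rho^{-N}k(\cdot/\rho)$, and define
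$$G_\rho u=u_1+k_\rho*\big((u-u_1)1_\Omega\big),\qquad J_\rho(u)=\frac12\|S(G_\rho u)-z\|^2+\alpha\int_\Omega g(u)\,dx .$$
We write $m_0=\inf_UJ$ and $m_\rho=\min_UJ_\rho$. The limit $\rho\to0$ is discussed in [6] without a rate, and the computed coefficients there are not exactly multi-bang. If the filter only had to smear a fixed set of interfaces, both $m_\rho-m_0$ and the amount of intermediate material would be $O(\rho)$.

We determine the true orders under two assumptions, made precise in Section 2. First, the homogenized optimality system has a nondegenerate solution with smooth state $\bar y$, smooth adjoint state $\alpha\bar w$, and a nonempty region $\Sigma$ in which neighboring materials are laminated. Second, $\alpha$, and with it the residual $\bar y-z$, is small for the given pair $(\bar y,\bar w)$. Then every minimizer $u_\rho$ of $J_\rho$ satisfies, as $\rho\to0$,
$$m_\rho-m_0\asymp\int_\Omega\operatorname{dist}(G_\rho u_\rho,\mathcal M)\,dx\asymp\begin{cases}\rho^{1/2}&\text{if }N=3\text{ and }\det\Big(\nabla\bar y,\nabla\bar w,\nabla\frac{|\nabla\bar w|}{|\nabla\bar y|}\Big)\not\equiv0\text{ on }\Sigma,\\[1ex] \rho^{2/3}&\text{otherwise.}\end{cases}\tag{1.1}$$
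The symbol $\asymp$ denotes two-sided bounds up to positive constants. Both cases occur with $f,z\in C_c^\infty(\Omega)$. Hence smoothness of the data cannot guarantee a rate better than $\rho^{2/3}$ in the plane or $\rho^{1/2}$ in space.

The determinant has a geometric meaning. The optimal layers are normal to $\nabla\bar y/|\nabla\bar y|-\nabla\bar w/|\nabla\bar w|$. Where the determinant is nonzero, these planes form a contact structure, and no surface is tangent to them. Every design with finite layer thickness is then misaligned, and a subelliptic estimate measures the resulting loss.

We briefly indicate the closest earlier work. Filtered problems with fixed radius are analyzed in [2], and total variation regularization of the multi-bang problem in [5]. Discretization rates for a one-dimensional design problem are proved in [3]. The exponent $2/3$ is familiar from the phase transition models of Müller [11] and Kohn and Müller [8]; see [7] for recent two-well scaling laws on general domains. For compliance minimization with a perimeter penalty, Kohn and Wirth obtained the exponent $2/3$ under uniaxial load [9] and $1/2$ under shear [10], and a three-dimensional uniaxial problem is treated in [13]. The exponent $1/2$ in [10], as in the three-well problem studied in [15], comes from laminates of second order. In (1.1) the laminates are of first order, and the exponent is decided by the spatial variation of their normal. Non-integrability is a recognized obstacle in the numerical realization of three-dimensional laminates [16], but we know of no earlier sharp estimate of its cost.

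The optimality conditions used below, the passage to the sum and difference of the state and adjoint gradients, and the addition of a div-curl term come from the homogenization and translation methods of Murat, Tartar, Raitums, Lurie and Cherkaev; see [1, 4]. Interpolation between a weak norm and the total variation is the usual route to lower bounds of the type in [8].

Section 2 states the assumptions and derives a two-sided estimate for the excess cost. Section 3 contains the lower bound, and Section 4 constructs matching designs. The rates are deduced in Section 5. Examples and genericity are treated in Section 6.

## 2 Existence and optimality conditions

We begin with the elementary properties of the filter.

**Proposition 2.1.** *Let $f,z\in L^2(\Omega)$ and $\rho>0$. Every $u\in U$ satisfies $G_\rho u\in U$,*
$$\|\nabla G_\rho u\|_{L^\infty}\le (u_d-u_1)|Dk|(\mathbb R^N)\,\rho^{-1},\qquad J(G_\rho u)\le J_\rho(u).\tag{2.1}$$
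*Moreover, $J_\rho$ has a minimizer in $U$.*

*Proof.* The first two claims follow from the definition. The function $g-g(u_1)$ is convex, nonnegative and zero at $u_1$. Jensen's inequality and Fubini's theorem therefore give $\int_\Omega g(G_\rho u)\le\int_\Omega g(u)$. Finally, $G_\rho$ maps weakly convergent sequences in $U$ to uniformly convergent ones, so the direct method applies. ∎

We parametrize solutions of the optimality system by their states. Let $\bar y,\bar w,t\in C^\infty(\overline\Omega)$, with $\bar y=\bar w=0$ on $\partial\Omega$ and $t>0$ on $\overline\Omega$. Let $h:\overline\Omega\to[u_1,u_d]$ be Lipschitz continuous. Set
$$\tau=\tfrac12(\nabla\bar y+t^{-1}\nabla\bar w),\qquad \nu=\tfrac12(\nabla\bar y-t^{-1}\nabla\bar w),\qquad s=h\nu,$$
$$P=t|\tau|^2,\qquad Q=t|s|^2,\qquad \Phi(x,a)=g(a)-P(x)a-\frac{Q(x)}a .$$
With $c_i=(u_i+u_{i+1})/2$ and $P_i(Q)=c_i+Q/(u_iu_{i+1})$, we have
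$$\Phi(x,u_{i+1})-\Phi(x,u_i)=(u_{i+1}-u_i)\big(P_i(Q)-P\big).\tag{2.2}$$

**Definition 2.2.** We call $(\bar y,\bar w,t,h)$ a *regular extremal* if there are disjoint, possibly empty, compact sets $K_1,\dots,K_{d-1}\subset\Omega$ with union $K$ such that the following hold.

- **(A1)** In a neighborhood of $K$, we have $\nu\ne0$ and $t|\nabla\bar y|=|\nabla\bar w|$. The latter is equivalent to $\tau\cdot\nu=0$.
- **(A2)** For $x\in K_i$, we have $h(x)\in[u_i,u_{i+1}]$, and the minimizers of $\Phi(x,\cdot)$ over $\mathcal M$ are exactly $u_i$ and $u_{i+1}$. For $x\in\overline\Omega\setminus K$, the value $h(x)$ belongs to $\mathcal M$ and is the only minimizer.
- **(A3)** The open set $\Sigma=\{h\notin\mathcal M\}$ is nonempty.

On $\Sigma_i=\{u_i<h<u_{i+1}\}\subset K_i$, we define the volume fraction $\theta$ and the arithmetic mean $\bar a$ by
$$\frac1h=\frac{1-\theta}{u_i}+\frac\theta{u_{i+1}},\qquad \bar a=(1-\theta)u_i+\theta u_{i+1}=u_i+u_{i+1}-\frac{u_iu_{i+1}}h .$$
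Outside $\Sigma$ we put $\bar a=h$. The *data of the extremal* for the parameter $\alpha$ are the $L^\infty$ functions
$$f=-\nabla\cdot\bar\sigma,\qquad z=\bar y+\alpha\nabla\cdot\big(t(\bar a\tau-s)\big),\qquad\text{where }\bar\sigma=\bar a\tau+s.\tag{2.3}$$
Its *value* is $\bar m=\frac12\|\bar y-z\|^2+\alpha\int_\Omega g(\bar a)\,dx$.

To interpret this, let $\bar A$ be the tensor of the simple laminate with normal $\nu$, which has the eigenvalue $h$ on $\nu$ and $\bar a$ on $\nu^\perp$. Then (2.3) consists of the state equation $-\nabla\cdot(\bar A\nabla\bar y)=f$ and the adjoint equation $-\nabla\cdot(\bar A\nabla(\alpha\bar w))=\bar y-z$. Condition (A1) selects the layer direction, and (A2) selects the materials. The proofs do not use any result from homogenization theory.

For $N=3$, a direct computation gives
$$4t^2\,\nu\cdot\operatorname{curl}\nu=-\det(\nabla\bar y,\nabla\bar w,\nabla t).\tag{2.4}$$
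We call the extremal *twisted* if $N=3$ and (2.4) is nonzero at some point of $\Sigma$. We set
$$\kappa=1\ \text{ if the extremal is twisted},\qquad \kappa=2\ \text{ otherwise}.$$

Through Section 5 we fix a regular extremal and the data (2.3). Let
$$W(x,a)=\Phi(x,a)-\min_{\mathcal M}\Phi(x,\cdot)=\Phi(x,a)-\Big(g(\bar a)-P\bar a-\frac Qh\Big),$$
where the second equality follows from (A2). Choose open sets $V_i\supset K_i$ with disjoint closures in $\Omega$, such that $\overline V_i$ lies in the interior of the neighborhood from (A1) and no material other than $u_i,u_{i+1}$ minimizes $\Phi$ on $\overline V_i$.

**Lemma 2.3.** *There are constants $c,C>0$ and a Lipschitz field $R$ of skew-symmetric matrices such that the following hold for all $x\in\overline\Omega$ and $a\in[u_1,u_d]$.*

*(i) $W(x,a)\ge c\operatorname{dist}(a,\mathcal M)$. If $x\in V_i$, then $W(x,a)\ge c\operatorname{dist}(a,\{u_i,u_{i+1}\})$.*

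*(ii) For $p\in\mathbb R^N$ and $r=p-(\frac1a-\frac1h)s$,*
$$|a(\nabla\bar y+p)-\bar\sigma-Rp|\le C\big(|r|+W(x,a)\big).$$

*Proof.* Between consecutive materials, $\partial_a^2W=-2Q/a^3\le0$. On $\overline V_i$, the function $Q$ and the values $W(\cdot,u_j)$ with $j\notin\{i,i+1\}$ have positive lower bounds. This proves (i) on $V_i$.

Let $\zeta_i\in C_c^\infty(V_i)$ equal $1$ on an open set $V_i'\supset K_i$. On the compact set $\overline\Omega\setminus\bigcup_iV_i'$, the values $W(x,u_j)$ with $u_j\ne h(x)$ have a positive lower bound. Piecewise concavity gives
$$W(x,a)\ge c|a-h(x)|\qquad\text{for }x\notin\textstyle\bigcup_iV_i',\tag{2.5}$$
which completes (i).

For (ii), take
$$R=-\sum_i\zeta_i\,u_iu_{i+1}\,\frac{\tau\otimes s-s\otimes\tau}{|s|^2}.$$
Since $\nabla\bar y=\tau+\nu$, we have
$$a(\nabla\bar y+p)-\bar\sigma=ar+(a-\bar a)\tau.\tag{2.6}$$
It thus suffices to bound $(a-\bar a)\tau-(\frac1a-\frac1h)Rs$ by $CW$. On $V_i'$ we have $Rs=-u_iu_{i+1}\tau$. The vector in question then equals $(a-u_i)(a-u_{i+1})\tau/a$, and (i) applies. Elsewhere $\bar a=h$, and (2.5) applies. ∎

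For small residuals, the excess cost is comparable to an energy with $x$-dependent wells.

**Proposition 2.4.** *There is $\alpha_0>0$, depending only on $\Omega$, $\mathcal M$ and the extremal, with the following property. Let $0<\alpha\le\alpha_0$ and $a\in U$, and put $v=S(a)-\bar y$ and $r=\nabla v-(\frac1a-\frac1h)s$. Then*
$$\tfrac12E(a)\le J(a)-\bar m\le\tfrac32E(a),\qquad E(a)=\tfrac12\|v\|^2+\alpha\int_\Omega\big(ta|r|^2+W(x,a)\big)\,dx.\tag{2.7}$$
*In particular, $J(a)>\bar m$.*

*Proof.* Let $\sigma=a\nabla S(a)$. By (2.3),
$$J(a)-\bar m=\tfrac12\|v\|^2+\alpha\int_\Omega\big(t(\bar a\tau-s)\cdot\nabla v+g(a)-g(\bar a)\big)\,dx .$$
We add $\alpha\int_\Omega(\sigma-\bar\sigma)\cdot\nabla(tv-\bar w)\,dx$, which vanishes because $\sigma-\bar\sigma$ is divergence free. Recall that $\nabla\bar w=t(\tau-\nu)$. Expanding with (2.6) and $\nabla v+\nu=r+s/a$ gives
$$\begin{aligned}&(\bar a\tau-s)\cdot\nabla v+(\sigma-\bar\sigma)\cdot(\nabla v-\tau+\nu)\\&\qquad=a|r|^2-(a-\bar a)|\tau|^2-\Big(\frac1a-\frac1h\Big)|s|^2+\Big(1-\frac{\bar a}h\Big)\tau\cdot s .\end{aligned}$$
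The last term vanishes, on $\Sigma$ by (A1) and elsewhere because $\bar a=h$. Hence
$$J(a)-\bar m=E(a)+\alpha\int_\Omega v\,(\sigma-\bar\sigma)\cdot\nabla t\,dx .$$
By Lemma 2.3, $\sigma-\bar\sigma=R\nabla v+O(|r|+W)$. Furthermore,
$$\int_\Omega v\,R\nabla v\cdot\nabla t\,dx=-\frac12\int_\Omega v^2\,\nabla\cdot(R^T\nabla t)\,dx .$$
Since $W$ is bounded, Young's inequality yields
$$\Big|\int_\Omega v\,(\sigma-\bar\sigma)\cdot\nabla t\,dx\Big|\le C_1\|v\|^2+\frac12\int_\Omega(ta|r|^2+W)\,dx,$$
with $C_1>0$ independent of $a$ and $\alpha$. This proves (2.7) for $\alpha_0=1/(4C_1)$.

If $E(a)=0$, then $v=0$ and $r=0$, so $a=h$ almost everywhere on $\Sigma$. This contradicts $W(x,a)=0$ by Lemma 2.3 (i). ∎

From now on $\alpha\in(0,\alpha_0]$ is fixed. The positive constants $c,C$ may depend on $\Omega$, $\mathcal M$, $k$, $\alpha$ and the extremal.

## 3 A lower bound for nearly optimal coefficients

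We use the step-two case of the sharp form of Hörmander's subelliptic estimate [14]. Let $X_1,X_2$ be smooth vector fields near a closed ball $\overline B\subset\mathbb R^3$ such that $X_1$, $X_2$ and $[X_1,X_2]$ are linearly independent at every point. Then
$$\|\phi\|_{H^{1/2}(\mathbb R^3)}\le C\big(\|X_1\cdot\nabla\phi\|+\|X_2\cdot\nabla\phi\|+\|\phi\|\big)\tag{3.1}$$
for all $\phi\in C_c^\infty(B)$, and by density for all $\phi\in H_0^1(B)$.

We denote total variation by $|Da|$, with the value $\infty$ for functions that are not of bounded variation.

**Proposition 3.1.** *There are a ball $B$ with $\overline B\subset\Sigma$ and constants $c,\delta_0>0$ such that every $a\in U$ with $\delta:=J(a)-\bar m\le\delta_0$ satisfies*
$$|Da|(B)\ge c\,\delta^{-1/\kappa}.\tag{3.2}$$
*If $a$ is Lipschitz continuous, then also*
$$\|\nabla a\|_{L^\infty}\int_B\operatorname{dist}(a,\mathcal M)\,dx\ge c\,\delta^{-1/\kappa}.\tag{3.3}$$

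*Proof.* Choose a small ball with $\overline B\subset\Sigma_i$ for some $i$. In the twisted case, choose it so that (2.4) has no zero on $\overline B$. Fix a nonzero $\zeta\in C_c^\infty(B)$. By (2.7),
$$\|v\|^2+\|r\|^2+\int_\Omega W(x,a)\,dx\le C\delta .$$

We first claim that
$$\|\zeta v\|^2_{H^{1-\kappa/2}(\mathbb R^N)}\le C\delta.\tag{3.4}$$
For $\kappa=2$ this is immediate. For $\kappa=1$, let $X_1,X_2$ be a smooth frame of $\nu^\perp$ near $\overline B$. Then $\nu\cdot[X_1,X_2]=-\operatorname{curl}\nu\cdot(X_1\times X_2)\ne0$. Since $\nabla v-r$ is parallel to $\nu$, we have $X_j\cdot\nabla v=X_j\cdot r$. Thus (3.1), applied to $\zeta v$, gives (3.4).

Next we extract a phase indicator from $a$. Let $\beta$ be the continuous function that increases affinely from $0$ to $1$ on the middle third of $[u_i,u_{i+1}]$ and is constant on either side. Put $b=\beta(a)$ and $\Delta_i=\frac1{u_{i+1}}-\frac1{u_i}$. By Lemma 2.3 (i),
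$$b(1-b)+\Big|\frac1a-\frac1h-\Delta_i(b-\theta)\Big|\le CW(x,a)\quad\text{on }B,$$
because the left side is Lipschitz in $a$ and vanishes for $a\in\{u_i,u_{i+1}\}$. On $B$, the functions $\theta$, $1-\theta$ and $|s|$ have positive lower bounds. In particular, $(b-\theta)^2\ge c-Cb(1-b)$. The bounded field $Z=\zeta\Delta_i(b-\theta)s$ therefore satisfies
$$\|Z\|^2\ge c-C\delta,\qquad\|Z-\nabla(\zeta v)\|^2\le C\delta,\qquad|DZ|(\mathbb R^N)\le C\big(1+|Db|(B)\big).$$

Let $\eta_\ell$ be a standard mollifier of radius $\ell$. The translation estimate in $BV$ gives
$$\|Z-\eta_\ell*Z\|^2\le2\|Z\|_{L^\infty}\,\ell\,|DZ|(\mathbb R^N).$$
Plancherel's theorem and (3.4) give $\|\eta_\ell*\nabla(\zeta v)\|^2\le C\delta\ell^{-\kappa}$. Combining these estimates, we obtain
$$c\le C\big(\delta+\delta\ell^{-\kappa}+\ell+\ell\,|Db|(B)\big).$$
Take $\ell=(\Lambda\delta)^{1/\kappa}$ with a large fixed $\Lambda$, and then take $\delta_0$ small. The first three terms can be absorbed, so $|Db|(B)\ge c\delta^{-1/\kappa}$.

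Now (3.2) follows from $|Db|\le C|Da|$. For Lipschitz $a$ we have $|\nabla b|\le C\|\nabla a\|_{L^\infty}\operatorname{dist}(a,\mathcal M)$ almost everywhere, which gives (3.3). ∎

## 4 Construction of multi-bang designs

For $0<\varepsilon\le1$, we construct a multi-bang design with total variation $O(\varepsilon^{-1})$ and excess cost $O(\varepsilon^\kappa)$. Local laminates are joined by taking the maximum of their potentials, a familiar device for scalar differential inclusions. Random shifts control the interfaces that this creates.

### 4.1 Local laminates

Let $\mu=\operatorname{dist}(h,\mathcal M)$, extended by zero outside $\Omega$. This function is Lipschitz continuous, positive exactly on $\Sigma$, and comparable there to $\theta(1-\theta)$. Put
$$\ell(x)=L\,\varepsilon^{1-\kappa/2}\mu(x),$$
where $L>0$ is a small constant independent of $\varepsilon$. In particular, we require $\ell$ to have Lipschitz constant at most $1/100$.

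Vitali's covering lemma gives at most countably many points $x_j\in\Sigma$ such that, with $\ell_j=\ell(x_j)$, the balls $B(x_j,\ell_j/5)$ are disjoint and the balls $B(x_j,\ell_j)$ cover $\Sigma$. Each ball $B(x_j,50\ell_j)$ lies in a single $\Sigma_i$. On $B_j=B(x_j,3\ell_j)$ we have $|\mu/\mu_j-1|\le3/100$, where $\mu_j=\mu(x_j)$. Consequently, the number of balls $B_j$ containing a given point is bounded in terms of $N$.

**Lemma 4.1.** *If $L$ is small enough, there are smooth functions $q_j,\lambda_j$ on $B_j$ with*
$$|\lambda_j|+|\nabla\lambda_j|+|\nabla q_j|\le C,\qquad|\lambda_j\nabla q_j-\nu|\le C\varepsilon^{\kappa/2},$$
*where $C$ is independent of $j$ and $\varepsilon$.*

*Proof.* For $\kappa=1$, take $\lambda_j=1$ and $q_j(x)=\nu(x_j)\cdot x$, and note that $\ell_j\le C\varepsilon^{1/2}$.

For $\kappa=2$, the field $\nu^\perp$ is integrable on $\Sigma$ by the Frobenius theorem. To obtain uniform charts, use orthonormal coordinates $(x',x_N)$ centered at $x_j$, with $\nu(x_j)$ a positive multiple of $e_N$. Let $Y(x',q)=\gamma(1)$, where
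$$\dot\gamma(\xi)=-x'\cdot\frac{\nu'}{\nu_N}\big(\xi x',\gamma(\xi)\big),\qquad\gamma(0)=q .$$
The field $\nu$ is smooth and bounded away from zero near $K$, and $Y(0,q)=q$. Hence $x_N=Y(x',q_j(x))$ defines $q_j$ on a ball of radius independent of $j$, with a uniform $C^2$ bound and $\partial_Nq_j\ge1/2$.

For small $L$, this ball contains $B_j$, and the curves $(\xi x',\gamma(\xi))$ ending in $B_j$ stay in $B(x_j,50\ell_j)\subset\Sigma$. They are tangent to $\nu^\perp$, so each level set of $q_j$ in $B_j$ lies in a leaf. Thus $\nu=\lambda_j\nabla q_j$ on $B_j$, with $\lambda_j=\nu_N/\partial_Nq_j$. ∎

Let $\{\xi\}$ denote the fractional part of $\xi$. The sawtooth function
$$T(\theta,\xi)=\min\big((1-\theta)\{\xi\},\ \theta(1-\{\xi\})\big)$$
is Lipschitz continuous, with $0\le T\le\theta(1-\theta)$ and $\partial_\xi T=1_{\{\xi\}<\theta}-\theta$ almost everywhere. Let all $\omega_j,\omega_j'$ be independent and uniformly distributed on $[0,1]$. On $B_j$, put
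$$\xi_j=\frac{q_j}\varepsilon+\omega_j,\qquad\chi_j=1_{\{\xi_j\}<\theta},\qquad\psi_j=\varepsilon\lambda_jT(\theta,\xi_j)+\varepsilon\mu_j\Big(\omega_j'-\Lambda\frac{|x-x_j|^2}{\ell_j^2}\Big).$$

The first term of $\psi_j$ has modulus at most $C_0\varepsilon\mu_j$, with $C_0$ independent of $\Lambda$. Therefore
$$\psi_j\ge-(C_0+\Lambda)\varepsilon\mu_j\ \text{ on }B(x_j,\ell_j),\qquad\psi_j\le-(4\Lambda-C_0-1)\varepsilon\mu_j\ \text{ on }B_j\setminus B(x_j,2\ell_j).\tag{4.1}$$
Fix $\Lambda$ with $4\Lambda-C_0-1>2(C_0+\Lambda)$. Since $\varepsilon\mu_j/\ell_j=\varepsilon^{\kappa/2}/L$, Lemma 4.1 gives
$$\nabla\psi_j=(\chi_j-\theta)\nu+O(\varepsilon^{\kappa/2})\quad\text{a.e. in }B_j.\tag{4.2}$$
In particular, the $\psi_j$ are uniformly Lipschitz continuous.

For $x\in\Sigma$, let $\psi(x)=\max\{\psi_j(x):x\in B_j\}$, let $j(x)$ be the smallest maximizing index, and put $\chi(x)=\chi_{j(x)}(x)$. By (4.1) and the covering property, $|x-x_{j(x)}|<2\ell_{j(x)}$. It follows that
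$$x,x'\in B_{j(x)}\cap B_{j(x')}\qquad\text{whenever }|x-x'|<\ell(x)/2.\tag{4.3}$$
Thus $\psi$ is locally the maximum of a fixed finite family of the $\psi_j$. It is locally Lipschitz continuous on $\Sigma$, satisfies $|\psi|\le C\varepsilon\mu$, and satisfies (4.2) with $\chi$ in place of $\chi_j$.

With $\Delta_i=\frac1{u_{i+1}}-\frac1{u_i}$ as before, define
$$u=u_i+(u_{i+1}-u_i)\chi,\quad\phi=\Delta_ih\psi\quad\text{on }\Sigma_i,\qquad\quad u=h,\quad\phi=0\quad\text{on }\Omega\setminus\Sigma .$$
The control $u$ is multi-bang. The function $\phi$ has bounded gradient on $\Sigma$ and tends to zero at $\partial\Sigma$. It is therefore Lipschitz continuous with compact support in $\Omega$. For every choice of the shifts, almost everywhere in $\Omega$,
$$W(x,u)=0,\qquad|\phi|\le C\varepsilon,\qquad\Big|\nabla\phi-\Big(\frac1u-\frac1h\Big)s\Big|\le C\varepsilon^{\kappa/2}.\tag{4.4}$$

### 4.2 Total variation and cost

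**Lemma 4.2.** *The shifts can be chosen so that $|Du|(\Omega)\le C/\varepsilon$.*

*Proof.* We show that for all $x,x'\in\Omega$,
$$\mathbb E|u(x)-u(x')|\le C|x-x'|/\varepsilon.\tag{4.5}$$
Applying Fubini's theorem and Fatou's lemma to difference quotients then gives $\mathbb E|Du|(\Omega)\le C/\varepsilon$, which proves the lemma.

*Distant points.* Suppose that $|x-x'|\ge\ell(x)/2$, which includes the case $x\notin\Sigma$. At each point of $\Sigma$, bounded overlap gives $\mathbb P(\chi=1)\le C\theta$ and $\mathbb P(\chi=0)\le C(1-\theta)$. Using the first bound if $\theta\le1/2$ and the second otherwise, we get $\mathbb E|u-h|\le C\mu$. This also holds outside $\Sigma$. Hence
$$\mathbb E|u(x)-u(x')|\le C\big(\mu(x)+\mu(x')+|x-x'|\big)\le C\big(\mu(x)+|x-x'|\big).$$
Since $\ell(x)\ge L\varepsilon\mu(x)$, this implies (4.5).

*Nearby points.* Suppose that $|x-x'|<\ell(x)/2$ and $\chi(x)\ne\chi(x')$. Take $j=j(x)$ and $l=j(x')$. By (4.3), both points lie in $B_j\cap B_l$, with $\psi_j(x)\ge\psi_l(x)$ and $\psi_j(x')\le\psi_l(x')$. So one of the following events occurs:

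1. $\chi_l(x)\ne\chi_l(x')$;
2. $\chi_j(x)\ne\chi_l(x)$ and $|\psi_j(x)-\psi_l(x)|\le C|x-x'|$.

Only boundedly many pairs $(j,l)$ satisfy $x,x'\in B_j\cap B_l$, so it suffices to estimate these events for a fixed such pair. The first has probability at most
$$2|q_l(x)-q_l(x')|/\varepsilon+|\theta(x)-\theta(x')|\le C|x-x'|/\varepsilon .$$
The second requires $j\ne l$. The event $\chi_j(x)\ne\chi_l(x)$ then depends only on $\omega_j,\omega_l$ and has probability $2\theta(x)(1-\theta(x))\le C\mu_j$. Conditionally on all shifts except $\omega_j'$, the inequality for $\psi_j(x)-\psi_l(x)$ has probability at most $C|x-x'|/(\varepsilon\mu_j)$. The factors $\mu_j$ cancel in the product, and (4.5) follows. ∎

We denote the resulting control by $u^\varepsilon$.

**Proposition 4.3.** *For every $0<\varepsilon\le1$, the multi-bang control $u^\varepsilon$ satisfies $|Du^\varepsilon|(\Omega)\le C/\varepsilon$ and*
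$$J(a)-\bar m\le C\big(\varepsilon^\kappa+\|a-u^\varepsilon\|_{L^1}\big)\qquad\text{for all }a\in U.\tag{4.6}$$

*Proof.* Put $\delta=\varepsilon^\kappa+\|a-u^\varepsilon\|_{L^1}$ and $\tilde r=\nabla\phi-(\frac1a-\frac1h)s$. By (4.4),
$$\|\phi\|^2+\|\tilde r\|^2+\int_\Omega W(x,a)\,dx\le C\delta .$$
Let $e=S(a)-\bar y-\phi\in H_0^1(\Omega)$. The state equation and Lemma 2.3 (ii) give
$$\int_\Omega a|\nabla e|^2\,dx=\int_\Omega\big(\bar\sigma-a\nabla(\bar y+\phi)\big)\cdot\nabla e\,dx\le-\int_\Omega R\nabla\phi\cdot\nabla e\,dx+C\delta^{1/2}\|\nabla e\| .$$
Since $R$ is skew-symmetric,
$$-\int_\Omega R\nabla\phi\cdot\nabla e\,dx=\sum_{m,n}\int_\Omega\phi\,\partial_nR_{mn}\,\partial_me\,dx\le C\|\phi\|\,\|\nabla e\| .$$
This identity holds for smooth $e$ by integration by parts, and extends by density. Therefore $\|\nabla e\|^2\le C\delta$. The claim follows from (2.7) and Poincaré's inequality, because $v=\phi+e$ and $r=\tilde r+\nabla e$. ∎

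## 5 Convergence rates

We now combine the two bounds.

**Theorem 5.1.** *Let $f,z$ be the data (2.3) of a regular extremal, with $0<\alpha\le\alpha_0$. Let $\kappa=1$ if the extremal is twisted and $\kappa=2$ otherwise. Then $m_0=\bar m$, and this infimum is not attained. For all sufficiently small $\rho$ and every minimizer $u_\rho$ of $J_\rho$,*
$$m_\rho-m_0\asymp\rho^{\frac\kappa{\kappa+1}},\qquad\int_\Omega\operatorname{dist}(G_\rho u_\rho,\mathcal M)\,dx\asymp\rho^{\frac\kappa{\kappa+1}},\qquad|Du_\rho|(\Omega)\ge c\,\rho^{-\frac1{\kappa+1}},$$
*with constants independent of $\rho$ and of the minimizer.*

*Proof.* The first assertion follows from Proposition 2.4 and from (4.6) with $a=u^\varepsilon$ and $\varepsilon\to0$.

Since $\Omega$ is a Lipschitz domain, the extension of $u^\varepsilon$ by $u_1$ has total variation at most $C/\varepsilon$ in $\mathbb R^N$. Hence $\|G_\rho u^\varepsilon-u^\varepsilon\|_{L^1}\le C\rho/\varepsilon$. By the Lipschitz continuity of $g$ and (4.6),
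$$m_\rho\le J_\rho(u^\varepsilon)\le J(G_\rho u^\varepsilon)+C\rho/\varepsilon\le m_0+C(\varepsilon^\kappa+\rho/\varepsilon).$$
The choice $\varepsilon=\rho^{1/(\kappa+1)}$ gives $m_\rho-m_0\le C\rho^{\kappa/(\kappa+1)}$.

Now let $a=G_\rho u_\rho$ and $\delta=J(a)-m_0$. By (2.1), $\delta\le m_\rho-m_0$, so Proposition 3.1 applies for small $\rho$. Using (2.1), (3.3), Lemma 2.3 (i) and (2.7), we obtain
$$c\rho\,\delta^{-1/\kappa}\le\int_\Omega\operatorname{dist}(a,\mathcal M)\,dx\le C\delta.\tag{5.1}$$
Thus $\delta\ge c\rho^{\kappa/(\kappa+1)}$. Together with the upper bound, this gives both two-sided estimates. Finally, $|Du_\rho|(\Omega)\ge|Da|(B)$ once $\rho<\operatorname{dist}(B,\partial\Omega)$, and (3.2) gives the last estimate. ∎

The loss is not particular to convolution filters. It also occurs for any other way of imposing a Lipschitz bound, and for the total variation approach of [5].

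**Corollary 5.2.** *Under the assumptions of Theorem 5.1, as $\rho\to0$ and $\Pi\to\infty$,*
$$\inf_{a\in U,\ \|\nabla a\|_{L^\infty}\le1/\rho}J(a)-m_0\asymp\rho^{\frac\kappa{\kappa+1}},\qquad\inf_{u\in U,\ |Du|(\Omega)\le\Pi}J(u)-m_0\asymp\Pi^{-\kappa},$$
$$\inf_{u\in U}\big(J(u)+\rho|Du|(\Omega)\big)-m_0\asymp\rho^{\frac\kappa{\kappa+1}}.$$
*The last two estimates also hold if $u$ is required to be multi-bang.*

*Proof.* For the lower bounds, only coefficients with excess $\delta\le\delta_0$ need to be considered. Estimate (5.1) uses nothing about $a$ beyond its Lipschitz bound, which settles the first case. The other two follow from (3.2), using $\delta+c\rho\delta^{-1/\kappa}\ge c'\rho^{\kappa/(\kappa+1)}$ for the last.

For the upper bounds, apply Proposition 4.3. In the first case, take $G_{C\rho}u^\varepsilon$ with $\varepsilon=\rho^{1/(\kappa+1)}$. In the second, take $u^\varepsilon$ with $\varepsilon=C/\Pi$. In the third, take $u^\varepsilon$ with $\varepsilon=\rho^{1/(\kappa+1)}$. ∎

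In particular, the interface area needed to come within $\delta$ of the optimum has order $\delta^{-1/2}$ in the integrable case and $\delta^{-1}$ in the twisted case.

## 6 Examples

### 6.1 Smooth data

The following examples use all $d$ materials.

**Proposition 6.1.** *For every $\Omega$ and $\mathcal M$ there is a regular extremal with $\Sigma_i\ne\emptyset$ for all $i$ whose data belong to $C_c^\infty(\Omega)$. For $N=3$, there are both twisted and untwisted extremals with these properties.*

*Proof.* We prescribe a smooth function $h$ and obtain $\bar w$ from a Hamilton–Jacobi equation in a thin slab.

*Step 1: the pointwise conditions.* In $[0,1]$, choose disjoint compact intervals $I_0=\{0\}<I_1<\dots<I_{d-1}<I_d=\{1\}$, where $I_1,\dots,I_{d-1}$ have nonempty interior. Let $H:[0,1]\to[u_1,u_d]$ be smooth, equal to $u_i$ between $I_{i-1}$ and $I_i$, and such that $H'>0$ in the interiors of $I_1,\dots,I_{d-1}$. Let $\pi_0,\dots,\pi_d$ be a smooth partition of unity with $\pi_i=1$ on $I_i$, such that exactly $\pi_{i-1}$ and $\pi_i$ are positive between $I_{i-1}$ and $I_i$. We supplement the functions $P_i$ in (2.2) by the constants $P_0=c_0\in(0,c_1)$ and $P_d=c_d:=c_{d-1}+1$.

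If $\nabla\bar y=e_1$, $\nabla\bar w=F=(F_1,F')$, $t=|F|$ and $h=H(\xi)$, then
$$P=\tfrac12(|F|+F_1),\qquad Q=\tfrac12H(\xi)^2(|F|-F_1).$$
With these expressions, consider the equation
$$P=\sum_{i=0}^d\pi_i(\xi)P_i(Q).\tag{6.1}$$
For $F'=0$ and $F_1>0$, it reads $F_1=\sum_i\pi_i(\xi)c_i$. By the implicit function theorem, it has a smooth positive solution $F_1=\Gamma(F',\xi)$ for all $\xi\in[0,1]$ and small $|F'|$.

For small $|F'|$, the value $Q$ is small as well, so $P_0(Q)<\dots<P_d(Q)$. By (2.2), the minimizing materials are then exactly $u_i,u_{i+1}$ if $\xi\in I_i$ with $1\le i<d$. For all other $\xi$, the only minimizer is $H(\xi)$. Implicit differentiation also gives
$$\partial_\xi\Gamma(F',\xi)>0\qquad\text{for }F'\ne0,\ \xi\in\operatorname{int}I_1.\tag{6.2}$$

*Step 2: the background.* After a translation, $\Omega$ contains a cube $D=[-2r_0,2r_0]^N$. Write $x=(x_1,x')$, and let $\zeta\in C_c^\infty(\Omega)$ equal $1$ near $D$. For $p>0$, let $F^0=(\Gamma(pe_2,0),pe_2)$, where $e_2$ is regarded as a vector in $x'$-space. The functions
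$$\bar y=\zeta x_1,\qquad w^0=\zeta\,F^0\cdot x,\qquad t^0=|F^0|$$
give $P\le C_\zeta|F^0|$ on $\overline\Omega$. Choose first $c_0$ and then $p$ so small that this bound is less than $c_1$. By (2.2), $u_1$ is then the only minimizing material.

*Step 3: the slab.* Choose $b\in C_c^\infty((-1,1)\times(-r_0,r_0)^{N-1})$ with $0\le b\le1$ and $b(0)=1$. For small $\delta>0$, solve
$$\partial_\eta\Psi=\Gamma\big(pe_2+\delta\nabla'\Psi,\ b(\eta,x')\big)-\Gamma(pe_2,0),\qquad\Psi(-2,\cdot)=0,$$
for $(\eta,x')\in[-2,2]\times\mathbb R^{N-1}$. The characteristic system depends smoothly on $\delta$, and for $\delta=0$ its flow leaves $x'$ fixed. For small $\delta$, the method of characteristics therefore gives a smooth solution with $C^2$ bounds independent of $\delta$. It vanishes for $\eta\le-1$. Since the characteristic speed is $O(\delta)$, it also vanishes for $|x'|_\infty\ge3r_0/2$. For $\eta\ge1$ we have $\partial_\eta\Psi=O(\delta)$.

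Let $\gamma:\mathbb R\to[-2,2]$ be smooth, with $0\le\gamma'\le1$ and $\gamma(\eta)=\eta$ on $[-1,1]$. Let $\zeta_1\in C_c^\infty(-2r_0,2r_0)$ equal $1$ on $[-r_0,r_0]$. Define
$$\bar w=w^0+\delta\,\zeta_1(x_1)\Psi\big(\gamma(x_1/\delta),x'\big),\qquad\xi(x)=b(x_1/\delta,x'),\qquad h=H(\xi),\qquad K_i=\{\xi\in I_i\}.$$
Put $t=|\nabla\bar w|$ in $D$ and $t=t^0$ elsewhere. This function is smooth and positive for small $\delta$, because $\nabla\bar w=F^0$ near $\partial D$ and $\partial_2\bar w=p+O(\delta)$ in $D$. The latter also gives $\nu\ne0$ in $D$, so (A1) holds.

In $D\cap\{|x_1|\le\delta\}$, equation (6.1) is satisfied. In the rest of $D$ we have $\nabla\bar w=F^0+O(\delta)$, and hence $P=c_0+O(\delta)<c_1$. Together with Step 2, this proves (A2). Since $\xi$ takes all values in $[0,1]$, every $\Sigma_i$ is nonempty.

All derivatives of $H$ vanish at the endpoints of the $I_i$. Thus $\bar a$ is smooth, and the data (2.3) belong to $C_c^\infty(\Omega)$.

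*Step 4: the twist.* Let $N=3$. There is a point $(0,0,x_3)$ at which $b\in\operatorname{int}I_1$ and $\partial_3b\ne0$. At this point,
$$\det(\nabla\bar y,\nabla\bar w,\nabla t)=\partial_2\bar w\,\partial_3t-\partial_3\bar w\,\partial_2t=\frac{p\,\Gamma\,\partial_\xi\Gamma\,\partial_3b}{\sqrt{\Gamma^2+p^2}}+O(\delta),$$
where $\Gamma$ and $\partial_\xi\Gamma$ are evaluated at $(pe_2,b)$. By (6.2), this is nonzero for small $\delta$.

For an untwisted example, choose a solid torus of revolution in $\Omega$ and carry out the planar construction on its meridian disk. Extend the functions by rotation, and by their constant boundary values outside the torus. Conditions (A1)–(A3) are preserved. The three gradients in (2.4) lie in the meridian plane, so their determinant vanishes. ∎

**Corollary 6.2.** *For every $\Omega$, $\mathcal M$ and $\alpha>0$ there are $f,z\in C_c^\infty(\Omega)$ such that, for every kernel $k$ as in Section 1 and as $\rho\to0$,*
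$$m_\rho-m_0\asymp\int_\Omega\operatorname{dist}(G_\rho u_\rho,\mathcal M)\,dx\asymp\begin{cases}\rho^{2/3},&N=2,\\ \rho^{1/2},&N=3.\end{cases}$$

*Proof.* For small $\alpha$, combine Theorem 5.1 and Proposition 6.1. Replacing $(f,z,\alpha)$ by $(\lambda f,\lambda z,\lambda^2\alpha)$ multiplies $J$ and $J_\rho$ by $\lambda^2$, which yields every value of $\alpha$. ∎

### 6.2 Perturbations

Regularity is an open condition on the pair of states, and in three dimensions twisting is open and dense among regular pairs. These statements concern $(\bar y,\bar w)$, with the data then determined by (2.3).

**Proposition 6.3.** *Let $(\bar y,\bar w,t,h)$ be a regular extremal.*

*(i) Every smooth pair $(\hat y,\hat w)$ that vanishes on $\partial\Omega$ and is sufficiently close to $(\bar y,\bar w)$ in $C^1(\overline\Omega)$ belongs to a regular extremal.*

*(ii) If the given extremal is twisted and the pair is sufficiently close in $C^2(\overline\Omega)$, then the new extremal is twisted.*

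*(iii) If $N=3$, there are perturbations of $\bar w$, arbitrarily small in $C^\infty(\overline\Omega)$, for which the new extremal is twisted.*

*Proof.* Let $\zeta$ be a cutoff function that is supported in the neighborhood from (A1) and equals $1$ on all $\overline V_i$. Put $\hat t=t+\zeta(|\nabla\hat w|/|\nabla\hat y|-t)$. This function is smooth and uniformly close to $t$.

By (2.2) and (A2), on $\overline V_i$ the function $h^2$ is the projection onto $[u_i^2,u_{i+1}^2]$ of
$$\Xi_i=\frac{u_iu_{i+1}(P-c_i)}{t|\nu|^2},$$
and $\Xi_i$ belongs to this interval exactly on $K_i$. Define $\hat h$ and $\hat K_i$ in $V_i$ by the same rule for the perturbed functions, and put $\hat h=h$ elsewhere.

Near $\partial V_i$, the function $\Xi_i$ has positive distance from the interval. Hence $\hat h=h$ there, $\hat h$ is Lipschitz continuous, and $\hat K_i$ is compact. The comparison between $u_i$ and $u_{i+1}$ required by (A2) holds on $V_i$ by construction. All remaining comparisons are strict inequalities on compact sets and so persist. Since $\hat h$ is uniformly close to $h$, (A3) persists as well. This proves (i), and (ii) follows from the continuity of (2.4).

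For (iii), fix $x_0\in\Sigma_i$. At this point $P\ge c_i>0$, so $\tau$ and $\nu$ are nonzero and orthogonal. Hence $\nabla\bar y(x_0)$ and $\nabla\bar w(x_0)$ are linearly independent. Add to $\bar w$ a multiple $\delta\phi$ of a test function with $\nabla\phi(x_0)=0$. This leaves both gradients at $x_0$ unchanged, and changes $\nabla t(x_0)$ by
$$\delta\,\frac{D^2\phi\,\nabla\bar w}{|\nabla\bar y|\,|\nabla\bar w|}(x_0).$$
Choose $\phi$ with $D^2\phi\,\nabla\bar w=\nabla\bar y\times\nabla\bar w$ at $x_0$. The determinant at $x_0$ is then a nonconstant affine function of $\delta$, and is therefore nonzero for all small $\delta\ne0$. ∎

## 7 Conclusion

For regular extremals with small residual, the effect of the filter in the multi-bang diffusion problem is decided by the integrability of the optimal layer planes. The error in the optimal value and the amount of intermediate material have order $\rho^{2/3}$ in the integrable case and $\rho^{1/2}$ otherwise. The examples show that smooth data alone cannot give better orders. They also show that planar computations can overestimate the accuracy of the method in three dimensions.

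The upper bounds rely on the regularity and smallness assumptions of Section 2. We have not determined whether other data lead to still slower convergence, or whether $\rho^{-1/2}(m_\rho-m_0)$ has a limit in the twisted case.

## References

1. G. Allaire, *Shape Optimization by the Homogenization Method*, Springer, 2002.
2. B. Bourdin, Filters in topology optimization, *Internat. J. Numer. Methods Engrg.* 50 (2001), 2143–2158.
3. J. Casado-Díaz, C. Castro, M. Luna-Laynez and E. Zuazua, Numerical approximation of a one-dimensional elliptic optimal design problem, *Multiscale Model. Simul.* 9 (2011), 1181–1216.
4. A. Cherkaev, *Variational Methods for Structural Optimization*, Springer, 2000.
5. C. Clason, F. Kruse and K. Kunisch, Total variation regularization of multi-material topology optimization, *ESAIM Math. Model. Numer. Anal.* 52 (2018), 275–303.
6. C. Clason and K. Kunisch, A convex analysis approach to multi-material topology optimization, *ESAIM Math. Model. Numer. Anal.* 50 (2016), 1917–1936; arXiv:1702.07525.
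7. S. Conti and O. Misiats, Scaling laws for linear-elastic two-variant martensitic phase transitions in general domains, arXiv:2611.04329.
8. R. V. Kohn and S. Müller, Surface energy and microstructure in coherent phase transitions, *Comm. Pure Appl. Math.* 47 (1994), 405–435.
9. R. V. Kohn and B. Wirth, Optimal fine-scale structures in compliance minimization for a uniaxial load, *Proc. R. Soc. A* 470 (2014), 20140432.
10. R. V. Kohn and B. Wirth, Optimal fine-scale structures in compliance minimization for a shear load, *Comm. Pure Appl. Math.* 69 (2016), 1572–1610.
11. S. Müller, Singular perturbations as a selection criterion for periodic minimizing sequences, *Calc. Var. Partial Differential Equations* 1 (1993), 169–204.
12. F. Murat, Contre-exemples pour divers problèmes où le contrôle intervient dans les coefficients, *Ann. Mat. Pura Appl.* 112 (1977), 49–68.
13. J. Potthoff and B. Wirth, Optimal fine-scale structures in compliance minimization for a uniaxial load in three space dimensions, *ESAIM Control Optim. Calc. Var.* 28 (2022), 27.
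14. L. P. Rothschild and E. M. Stein, Hypoelliptic differential operators and nilpotent groups, *Acta Math.* 137 (1976), 247–320.
15. A. Rüland and A. Tribuzio, On the energy scaling behaviour of singular perturbation models with prescribed Dirichlet data involving higher order laminates, arXiv:2110.15929.
16. F. C. Stutz, T. F. Olsen, J. P. Groen, N. Aage, O. Sigmund, J. A. Bærentzen and J. Solomon, Synthesis of frame field-aligned multi-laminar structures, arXiv:2104.05550.
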